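# THE MODEL COMPLEXITY OF CONCAVE TEAM OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static teams of $n$ decision makers are considered, whose utility is concave in the decisions and has a Lipschitz gradient. No regularity is required of the information structure. Let $\varepsilon$ be the normalized loss. Set $\Lambda=\sqrt\kappa\ln(1/\varepsilon)$ for strongly concave utilities with condition number $\kappa$, and $\Lambda=\varepsilon^{-1/2}$ for concave utilities with a bound on the norm of an optimal strategy. If the conditional samplers, the gradient, and the projections onto the decision sets are networks of size $S$, then there are $\varepsilon$-optimal networks of size $S\,n^{O(\Lambda)}$, whatever the dimensions. For $n\ge3$, $\kappa\ge2$, and small $\varepsilon$, the exponent is optimal up to a constant factor, already for a firm with quadratic costs. This is proved unconditionally for schemes that combine oracle calls with a finite memory filled by unlimited training. It is proved for Boolean circuits and rational rectifier networks under the assumption that exponentially one-way functions exist. The reason is that the optimal strategy of a firm with three divisions can contain the Walsh–Hadamard transform of its prices. If one-way permutations exist, then finitely described strategies need size superpolynomial in the dimension even for smooth, succinctly described teams that satisfy all the assumptions of Gnecco, Sanguineti, and Gaggero.

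**Key words.** information structure, team utility, model complexity, curse of dimensionality, suboptimal solutions, multilevel Monte Carlo, one-way functions, optimal production in a firm

**AMS subject classifications.** 90B50, 90C15, 90C25, 90C60, 91A12, 68Q17

## 1. Introduction

A *team* is a group of *decision makers (DMs)* who share a utility function but not their information [14, 19]. Each DM converts what it observes into a decision by means of a *strategy*. The team is *static* when no observation depends on the decisions. A standard example is a firm whose divisions choose their outputs from different price forecasts.

Outside the linear-quadratic-Gaussian case, optimal strategies are seldom available in closed form. One then searches in a parametrized family, such as quantizers [20] or neural networks [25]. The *model complexity* is the size that such a family must have in order to contain a nearly optimal strategy. The approach is useful only if this size does not grow exponentially with the dimension of the information, that is, if there is no *curse of dimensionality*.

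Gnecco, Sanguineti, and Gaggero [9] obtained estimates of this kind. For teams with smooth positive densities, they proved that the optimal strategies are smooth. They deduced that $k$ sinusoidal, sigmoidal, or Gaussian units give a loss of at most $Ck^{-1/2}$. The required degree of smoothness grows linearly with the dimension, and the dependence of $C$ on the dimension is not estimated. So the question behind their work remains open: *if the data of a team have a short description, do nearly optimal strategies have one too?* The classical intractability results [18, 22] concern discrete or nonconcave problems and do not answer it for concave teams.

In this paper we answer the question for concave teams with Lipschitz marginal utility. Let $\Lambda=\sqrt\kappa\ln(1/\varepsilon)$ in the strongly concave case and $\Lambda=\varepsilon^{-1/2}$ in the concave case; the normalizations are given in section 2. Our results are the following.

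(i) If the conditional samplers, the gradient, and the projections are networks of size $S$, then networks of size $S\,n^{O(\Lambda)}$ are $\varepsilon$-optimal (Theorem 3.2). No density, no smoothness in the observations, and no interiority of the optimal decisions is needed.

(ii) For $n\ge3$, $\kappa\ge2$, and small $\varepsilon$, the factor $n^{\Omega(\Lambda)}$ is necessary. This holds for all Boolean circuits and rational rectifier networks if exponentially one-way functions exist (Theorem 4.2). It holds unconditionally for the sum of memory and oracle calls, with unlimited training (Theorem 4.3).

(iii) If one-way permutations exist, then the assumptions of [9] do not remove the curse of dimensionality. There are smooth three-division firms of polynomial description for which a loss of order $d^{-3}$, in dimension $d$, requires strategies of superpolynomial bit size (Theorem 5.1).

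The number $\Lambda$ is the order of the iteration complexity of smooth convex optimization [17]. Thus decentralization exponentiates that complexity.

The upper bound combines known tools. Zhang and Jaillet [24] run gradient methods, including an accelerated one, in the space of policies and evaluate the iterates only at the observed point; their information structure is nested. We do this for an arbitrary information structure, with the accelerated scheme of [2, 17]. We estimate the gradients by a recursive multilevel Monte Carlo method, in the manner of [3, 8]; see also [21]. Freezing the random seeds to obtain a network is an idea of [11].

The closest precedents of the lower bounds concern linear systems. Andoni, Krauthgamer, and Pogrow [1] bound the number of queries needed for one coordinate of a solution. Harrow, Hassidim, and Lloyd [10] encode quantum circuits in linear systems. Montanaro and Shao [16] prove that one entry of a function of a sparse matrix needs a number of queries exponential in the approximate degree. Like the last two works, we use Feynman's clock [5], here combined with Nesterov's tridiagonal function [17]. A team, however, needs accuracy only on average, its strategies may be tailored to the instance, and it has just $n$ scalar decisions with a fixed cost matrix. We handle this by making the optimal strategy reproduce a whole Walsh–Hadamard transform. We then use the classical fact that the transform of a Maiorana–McFarland function [15] involves the inverse of the underlying permutation. To the best of our knowledge, no matching bounds on the model complexity of concave teams were known.

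The paper is organized as follows. Section 2 formulates the problem. Sections 3 and 4 state the upper and lower bounds. Section 5 treats the multidivisional firm under the assumptions of [9]. Section 6 discusses the results, and section 7 contains all the proofs.

## 2. Problem formulation

We use the following model.

- There are $n\ge2$ DMs.
- The state of the world is $x\in\mathbb R^{d_0}$, and DM $i$ observes $y_i\in Y_i\subseteq\mathbb R^{d_i}$. The vector $\omega=(x,y_1,\dots,y_n)$ has an arbitrary Borel law.
- DM $i$ decides in a closed convex set $A_i\subseteq\mathbb R^{l_i}$ that contains $0$. We write $A=\prod_iA_i$.
- A strategy is an $n$-tuple $s$ of measurable maps $s_i:Y_i\to A_i$ with $\|s\|^2\triangleq\mathbb E\sum_i|s_i(y_i)|^2<\infty$. The set of strategies is $\mathcal S$.
- The utility $u(\omega,a)$ is a Borel function. Its gradient in $a$ is $\nabla u$, with blocks $\nabla_iu$.

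**Problem TO (team optimization).** *Maximize $v(s)\triangleq\mathbb E\,u(\omega,s_1(y_1),\dots,s_n(y_n))$ over $\mathcal S$.*

The supremum is denoted by $v^\circ$, and $v^\circ-v(s)$ is the *loss* of $s$.

**Assumption B1.** For some $0\le\mu\le L$ and every $\omega$, the function $u(\omega,a)+\frac\mu2|a|^2$ is concave on $A$ and $\nabla u(\omega,\cdot)$ is $L$-Lipschitz on $A$. Moreover, $u(\cdot,0)$ is integrable and $G^2\triangleq\mathbb E|\nabla u(\omega,0)|^2<\infty$.

We always suppose B1 and one of the next two assumptions. Each fixes a scale $V$ and an exponent $\Lambda$.

**Assumption B2.** One has $\mu>0$ and $L/\mu\le\kappa$. We set $V\triangleq G^2/\mu$ and $\Lambda\triangleq\sqrt\kappa\ln(1/\varepsilon)$.

**Assumption B3.** There is an optimal strategy with $\|s^\circ\|\le R$, and $G\le LR$. We set $V\triangleq LR^2$ and $\Lambda\triangleq\varepsilon^{-1/2}$.

For $0<\varepsilon\le1/2$, a strategy is *$\varepsilon$-optimal* if its loss is at most $\varepsilon V$.

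The data of the team are given by three kinds of *oracles*.

(O1) For each $i$, a *conditional sampler* maps $y_i$ and an independent random seed to a draw from the law of $\omega$ given $y_i$.

(O2) The *gradient* maps $(\omega,a)$ to $\nabla u(\omega,a)$.

(O3) For each $i$, the *projection* maps a vector to the nearest point of $A_i$.

A *network* is an acyclic graph in which each noninput node applies an activation to an affine combination of its predecessors. The activations come from any fixed set of Borel functions that contains the identity and the rectifier $\max\{0,\cdot\}$. The size of a network is its number of nodes and edges. A team has *description size* $S$ if each oracle is a network of size at most $S$. For example, suppose that $\omega$ is Gaussian, the $A_i$ are boxes, and $\nabla u$ is a network of polynomial size. Then $S$ is polynomial in the dimensions.

A *rational network* uses only the identity and the rectifier and has rational weights. Its size is the length of its binary description; see [13] for the case for counting bits. A team has *rational description size* $S$ if its oracles are rational networks of size at most $S$, the seeds are fair bits, and $\mu,L$ are rationals of length at most $S$.

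Rational networks simulate Boolean circuits with polynomial overhead. The converse holds on binary inputs. Indeed, in a network of size $N$, all node values have magnitude $2^{O(N)}$, and the product of the denominators of the weights is a common denominator for them.

*Example: Optimal production in a multidivisional firm.* The following is the quadratic model of [9, section 2], with $n$ divisions and without capacity bounds. Prices and outputs are measured from reference levels.

**Problem OPMF.** *Solve Problem TO with $A_i=\mathbb R$, prices $x\in\mathbb R^n$, and $u=\langle x,a\rangle-\frac12a^{\mathsf T}Ca$, where $C$ is a constant positive definite matrix.*

## 3. Dimension-free suboptimal strategies

The first result is algorithmic. The DMs need neither communication nor common randomness.

**THEOREM 3.1.** *There is an absolute constant $c_1$ with the following property. Let B1 and either B2 or B3 hold, and let $0<\varepsilon\le1/2$. Then there is a randomized procedure by which each DM computes a decision from its own observation with at most $n^{c_1\Lambda}$ oracle calls, and whose expected loss is at most $\varepsilon V$.*

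Apart from calling the oracles, the procedure only forms fixed linear combinations. This yields a bound on the model complexity.

**THEOREM 3.2.** *There is an absolute constant $c_2$ with the following property. Under the assumptions of Theorem 3.1, every team of description size $S$ has an $\varepsilon$-optimal strategy whose components are networks of size at most $S\,n^{c_2\Lambda}$. For rational description size $S$, they can be taken to be rational networks of size at most $S^2n^{c_2\Lambda}$.*

The dimensions enter only through $S$. For fixed $n$ and $\kappa$, the size is polynomial in $S$ and $1/\varepsilon$.

## 4. Lower bounds on the model complexity

For $b:\mathbb F_2^D\to\{\pm1\}$, the *Walsh–Hadamard transform* is
$$\hat b(z)\triangleq2^{-D/2}\sum_{w\in\mathbb F_2^D}(-1)^{w\cdot z}b(w).$$
Expectations over finite sets are uniform. The next lemma is the basis of all our lower bounds.

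**LEMMA 4.1.** *Let either $r=1$ and $n\ge3$, or $r\ge2$ be even and $n\ge2^{r+1}$. Let $T\ge2$ be even, $D=rT$, $0<\mu\le3$, and $b:\mathbb F_2^D\to\{\pm1\}$. Then there is an instance of Problem OPMF with $n$ divisions that has the following properties.*

(i) *The matrix $C$ is independent of $b$ and has eigenvalues in $[\mu,3+\mu]$. Moreover, $G=\mu$ and $\|s^\circ\|\le2$.*

(ii) *Each observation is a binary string compatible with at most four equally likely values of $\omega$. Each conditional sampler is a circuit with $(nD)^{O(1)}$ gates and one call to $b$. The pooled observations determine $x$.*

(iii) *If $s$ has loss at most $\eta\mu$, then there is a function $\phi:\mathbb F_2^D\to\mathbb R$ with*
$$\mathbb E(\phi-\hat b)^2\le32\,\eta\,e^{4T\sqrt{2\mu}}.\tag{1}$$
*Its sign at any point is computed by at most two evaluations of one component of $s$, one comparison, and $O(D^2)$ gates. Given $r$ and $T$, this computation is specified by $O(D)$ bits.*

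Consider a sequence $f_\ell:\{0,1\}^\ell\to\{0,1\}^\ell$ computed by circuits of polynomial size. To *invert* $f_\ell$ is to find a preimage of $f_\ell(p)$, with $p$ uniform. The sequence is *one-way* if, for every $c$ and all large $\ell$, no circuit of size $\ell^c$ inverts it with probability at least $\ell^{-c}$. It is *exponentially one-way* if, for some $\gamma>0$ and all large $\ell$, no circuit of size $2^{\gamma\ell}$ inverts it with probability at least $2^{-\gamma\ell}$.

In the next theorem, the *size* of a strategy refers either to rational networks or to Boolean circuits that output the decisions as fractions.

**THEOREM 4.2.** (i) *Suppose that an exponentially one-way function exists. Then there are $c_3,c_4,\varepsilon_0>0$ such that the following holds for all $n\ge3$, $\kappa\ge2$, and $\varepsilon\le\varepsilon_0$, under each of B2 and B3. Some instance of Problem OPMF has rational description size at most $(n\Lambda)^{c_3}$, and all its $\varepsilon$-optimal strategies have size at least $n^{c_4\Lambda}$.*

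(ii) *Suppose that a one-way function exists. Then, for Problem OPMF with three divisions and rational description size $S$, the least size of an $\varepsilon$-optimal strategy has no bound polynomial in $S,\kappa,1/\varepsilon$ under B2. It has no bound polynomial in $S,1/\varepsilon$ under B3.*

Under the hypothesis of part (i), Theorems 3.2 and 4.2 determine the worst-case model complexity. For rational description size $(n\Lambda)^{c_3}$, it is
$$n^{\Theta(\sqrt\kappa\,\ln(1/\varepsilon))}\ \text{ under B2},\qquad n^{\Theta(1/\sqrt\varepsilon)}\ \text{ under B3}.$$

No hypothesis is needed in the oracle model. A *trained scheme* consists of two parts. The first is an arbitrary map that sees the whole team and outputs $P$ bits. The second is a randomized rule for each DM, which reads its observation and the $P$ bits and makes at most $Q$ oracle calls. The rules may depend on $n,\kappa,\varepsilon$, the sets, and the utility. Their running time is unrestricted.

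**THEOREM 4.3.** *There are absolute constants $c_5,\varepsilon_0>0$ such that the following holds for all $n\ge3$, $\kappa\ge2$, and $\varepsilon\le\varepsilon_0$, under each of B2 and B3. If a trained scheme has expected loss at most $\varepsilon V$ on every instance of Problem OPMF that satisfies the assumption, then $P+Q\ge n^{c_5\Lambda}$.*

Theorem 3.1 attains the order of this exponent with $P=0$.

## 5. Application example: Optimal production in a multidivisional firm

The assumptions of [9] are the following.

- (A1) The sets are compact, $Y_i$ and $A_i$ are convex with nonempty interiors, the utility is smooth, and the joint density is smooth and strictly positive.
- (A2) The utility is strongly concave in each decision separately.
- (A3) The best responses to all strategies of the other DMs are interior.
- (A4) The decision sets are boxes.

We now show that the hardness survives all of them. Fix an even convex function $\chi\in\mathcal C^\infty(\mathbb R)$ that vanishes on $[-1,1]$ and has $\chi'(2)=4$. It is a cost for operating near capacity. Consider three divisions with $x\in[-1,1]^3$, $Y_i=[0,1]^d$, $A_i=[-2,2]$, and
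$$u=\langle x,a\rangle-\tfrac12(a_1+a_2+a_3)^2-\tfrac\mu2|a|^2-\sum_{i=1}^3\chi(a_i).\tag{2}$$
A *digital strategy* of size $N$ consists of Boolean circuits of size at most $N$. They read binary digits of the observations and output decisions in $A_i$.

**THEOREM 5.1.** *There is an absolute constant $c_0>0$ such that the following holds for all large $\ell$. Let $F$ be a permutation of $\{0,1\}^\ell$ computed by a circuit of size $N_F$. Then there is a firm with utility (2), $\mu=(2\ell)^{-2}$, and $d=2\ell+O(\log\ell)$ that has the following properties.*

(i) *Assumptions A1–A4 hold for every degree of smoothness, and $u$ is jointly strongly concave.*

(ii) *The firm has a description of length $(\ell N_F)^{O(1)}$. Its conditional laws can be sampled in time polynomial in this length and in the number of digits of precision. A planner who sees all three observations comes within $O(d^{-4})$ of the centralized optimum with a circuit of size $(\ell N_F)^{O(1)}$.*

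(iii) *A digital strategy of size $N$ and loss at most $c_0d^{-3}$ yields a circuit of size $(\ell N)^{O(1)}$ that inverts $F$ on at least half of the points.*

*Consequently, $N$ is superpolynomial in $d$ for one-way permutations, and $N\ge2^{\Omega(d)}$ for exponentially one-way permutations.*

An expansion in cosines, hyperbolic tangents, or Gaussians whose parameters take $N$ bits can be evaluated to precision $2^{-d}$ by a circuit of size $(Nd)^{O(1)}$. The estimate $Ck^{-1/2}$ of [9, Theorem 4.3] applies to the firms above. Hence, if one-way permutations exist, its constant $C$ and the bit length of the parameters cannot both be polynomial in $d$.

For Problem OPMF, three divisions are necessary for such bounds. The next statement is an instance of the classical random-walk method [6], and we include it for comparison.

**PROPOSITION 5.2.** *For Problem OPMF with two divisions, under B2, expected loss at most $\varepsilon V$ is attained with $O(\kappa^3\varepsilon^{-1}\ln(\kappa/\varepsilon))$ conditional samples.*

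## 6. Discussion

### 6.1. The curse of dimensionality

In [9], smoothness of the information structure is the resource set against the dimension. Theorem 3.2 shows that it is unnecessary when the conditional laws are easy to sample and deep networks are allowed. Theorem 5.1 shows, under its cryptographic hypothesis, that it is also insufficient. The quantity that governs the worst case is the joint conditioning of the utility. Separate strong concavity does not control it: in (2), the second derivative in each decision is below $-1$, while $\kappa$ is of order $d^2$.

### 6.2. The price of decentralization

In the firms of Lemma 4.1, each division hesitates among at most four states. A planner with the pooled information just plays $C^{-1}x$. So neither inference nor optimization is difficult in itself. The difficulty comes from what each division expects the others to expect. These iterated expectations have depth of order $\Lambda$, and their signed contributions add up to a Fourier transform.

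### 6.3. Limits of the results

The exponents match only up to constant factors, and our constants are far from practical. Theorems 4.2 and 5.1 count bits; they say nothing about real weights of unlimited precision. Their complexity hypotheses cannot be removed with present techniques. Indeed, the optimal strategies are explicit exponential sums, and no superpolynomial circuit lower bound is known for counting problems. Finally, we do not determine the complexity for two DMs with constraints or nonquadratic utilities.

## 7. Proofs

**Proof of Theorem 3.1.** The set $\mathcal S$ is closed and convex in a Hilbert space, and the projection $\operatorname{Prj}$ onto it acts pointwise. Put
$$(\nabla v(s))_i(y_i)\triangleq\mathbb E\{\nabla_iu(\omega,s(y))\mid y_i\}.$$
By B1, for $s,s'\in\mathcal S$ we have $\|\nabla v(s)\|\le G+L\|s\|$ and
$$\tfrac\mu2\|s'-s\|^2\le v(s)+\langle\nabla v(s),s'-s\rangle-v(s')\le\tfrac L2\|s'-s\|^2.\tag{3}$$
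Under B2, a maximizer $s^\circ$ exists by strong concavity.

*Step 1: The exact iteration.* Under B2, put $\theta=1/\lceil\sqrt\kappa\rceil$ and increase $L$ to $\mu/\theta^2$; this does not change $V$. Then set $\theta_t=\lambda=\theta$ and $\tau_t=\theta/(1+\theta)$. Under B3, set $\lambda=0$ and $\theta_t=\tau_t=2/(t+2)$. Starting from $s^0=z^0=0$, define
$$\begin{aligned}p^t&=(1-\tau_t)s^t+\tau_tz^t,& w^t&=(1-\lambda)z^t+\lambda p^t,\\ z^{t+1}&=\operatorname{Prj}\big(w^t+g^t/(L\theta_t)\big),& s^{t+1}&=(1-\theta_t)s^t+\theta_tz^{t+1},\end{aligned}\tag{4}$$
where $g^t=\nabla v(p^t)$. All the iterates lie in $\mathcal S$. We recall the standard analysis.

In both cases, $s^{t+1}-p^t=\theta_t(z^{t+1}-w^t)$. Let $h(s)=v(p^t)+\langle g^t,s-p^t\rangle$. By (3),
$$v(s^{t+1})\ge(1-\theta_t)v(s^t)+\Big[\theta_th(z^{t+1})-\tfrac{L\theta_t^2}2\|z^{t+1}-w^t\|^2\Big].$$
The point $z^{t+1}$ maximizes the bracket over $\mathcal S$. Hence the bracket is at least
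$$\theta_th(s^\circ)-\tfrac{L\theta_t^2}2\|s^\circ-w^t\|^2+\tfrac{L\theta_t^2}2\|s^\circ-z^{t+1}\|^2.$$
Now use $h(s^\circ)\ge v^\circ+\frac\mu2\|s^\circ-p^t\|^2$, the convexity of the squared norm, and $\lambda L\theta_t^2\le\theta_t\mu$. With $\delta_t=v^\circ-v(s^t)$, we get
$$\delta_{t+1}+\tfrac{L\theta_t^2}2\|s^\circ-z^{t+1}\|^2\le(1-\theta_t)\delta_t+(1-\lambda)\tfrac{L\theta_t^2}2\|s^\circ-z^t\|^2.$$

Under B2, we have $\frac\mu2\|s^\circ\|^2\le\delta_0\le G^2/(2\mu)$, so $\delta_T\le e^{-\theta T}V$. Under B3, divide by $\theta_t^2$ and use $\theta_0=1$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$. This gives $\delta_T\le2V/(T+1)^2$.

Take $T=\lceil\theta^{-1}\ln(2/\varepsilon)\rceil$ under B2 and $T=\lceil2/\sqrt\varepsilon\rceil$ under B3. In both cases,
$$T=O(\Lambda),\qquad\delta_T\le\varepsilon V/2,\qquad e^{-T}\le\varepsilon/2,\qquad G^2/L\le V.\tag{5}$$

*Step 2: The procedure.* We define $\mathcal P_i(t,k,y_i)$, which estimates $(s_i^t(y_i),z_i^t(y_i))$ at level $k$. It returns $(0,0)$ if $t=0$ or $k=0$.

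Let $\hat s^{t,k},\hat z^{t,k}$ be the vectors obtained from independent runs of all the $\mathcal P_j(t,k,y_j)$. Let $\hat p^{t,k}=(1-\tau_t)\hat s^{t,k}+\tau_t\hat z^{t,k}$. Given $y_i$, draw $\omega'$ by (O1) and put
$$\Delta_{i,0}=\nabla_iu(\omega',0),\qquad\Delta_{i,j}=\nabla_iu(\omega',\hat p^{t,j})-\nabla_iu(\omega',\hat p^{t,j-1})\quad(j\ge1),$$
where the runs are made at the observations contained in $\omega'$.

For $k\ge1$, the procedure $\mathcal P_i(t+1,k,y_i)$ first calls $\mathcal P_i(t,k,y_i)$. It then applies the $i$th block of (4), with $g_i^t(y_i)$ replaced by
$$\hat g_i=\sum_{j=0}^k\big(\text{average of }16^{k-j}\text{ independent copies of }\Delta_{i,j}\big).$$
All outputs lie in $A_i$.

*Step 3: The error.* From now on, norms include the expectation over the seeds. Put
$$e_{t,k}=\|\hat s^{t,k}-s^t\|+\theta_t\|\hat z^{t,k}-z^t\|.$$
Since $\tau_t\le\theta_t$, we have $\|\hat p^{t,k}-p^t\|\le e_{t,k}$. The projection is nonexpansive, so
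$$\theta_t\|\hat z^{t+1,k}-z^{t+1}\|\le e_{t,k}+\|\hat g-g^t\|/L.$$
As $\theta_{t+1}\le\theta_t$, it follows that
$$e_{t+1,k}\le3e_{t,k}+2\|\hat g-g^t\|/L.\tag{6}$$
This also holds for $k=0$, with $\hat g=0$, because $0\in A$.

We claim that
$$e_{t,k}\le19^t\,2^{-k}\,G/L\qquad\text{for all }t,k\ge0.\tag{7}$$
It is true for $t=0$. Assume it for $t$. If $k=0$, then $\|g^t\|\le G+Le_{t,0}\le2\cdot19^tG$.

Let $k\ge1$. By telescoping, the mean of $\hat g_i$ given $y_i$ is $\mathbb E\{\nabla_iu(\omega,\hat p^{t,k})\mid y_i\}$. So the bias has norm at most $Le_{t,k}$. For every $i$, the resampled vector $\omega'$ has the law of $\omega$. Therefore $\sum_i\mathbb E|\Delta_{i,0}|^2=G^2$ and
$$\sum_i\mathbb E|\Delta_{i,j}|^2=\mathbb E\big|\nabla u(\omega,\hat p^{t,j})-\nabla u(\omega,\hat p^{t,j-1})\big|^2\le L^2(e_{t,j}+e_{t,j-1})^2.$$
The copies are independent given $y_i$. Hence
$$\|\hat g-g^t\|\le Le_{t,k}+4^{-k}G+L\sum_{j=1}^k4^{-(k-j)}(e_{t,j}+e_{t,j-1})\le(1+1+6)\,19^t2^{-k}G.$$
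Now (6) gives (7) for $t+1$.

By (7) with $k=0$, we have $\|\nabla v(s^T)\|\le2\cdot19^TG$. Then (3) and (7) give
$$v(s^T)-\mathbb E\,v(\hat s^{T,k})\le3\cdot361^T\,2^{-k}\,G^2/L.$$
For $k=12T$ this is at most $e^{-T}V$. By (5), the expected loss of $\hat s^{T,12T}$ is at most $\varepsilon V$.

*Step 4: The cost.* The number $q_{t,k}$ of oracle calls satisfies $q_{0,k}=q_{t,0}=0$ and
$$q_{t+1,k}\le q_{t,k}+1+2\cdot16^k+\sum_{j=1}^k16^{k-j}\big(3+nq_{t,j}+nq_{t,j-1}\big).$$
By induction, $q_{t,k}\le(4n+3)^t32^k$. Thus $q_{T,12T}\le\big(2^{60}(4n+3)\big)^T\le n^{c_1\Lambda}$. ∎

**Proof of Theorem 3.2.** Some value of the seeds gives a loss no larger than the expected loss. Fix it. The pattern of oracle calls does not depend on the observation, and between calls only fixed linear combinations are formed. Replace each call by a copy of its network, with the seeds absorbed in the biases. Each call, together with the combinations that use its output, contributes $O(S)$ nodes and edges. This proves the first claim.

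In the rational case the seeds are bits, and each added coefficient is a rational of length $O(S+\Lambda)$. Naming a node takes $O(\log S+\Lambda\log n)$ bits. The second claim follows after enlarging $c_2$. ∎

**Proof of Lemma 4.1.** Steps 1–4 are valid for every $r\ge1$. Put $m=2^r$, $J=\mathbb F_2^r$, and $\Gamma=J^T=\mathbb F_2^D$.

*Step 1: A sequence of orthogonal maps.* Let $H$ be the matrix $H_{jk}=m^{-1/2}(-1)^{j\cdot k}$, $j,k\in J$. It is symmetric and orthogonal. For $1\le t\le T$, let $\iota_t(j)\in\Gamma$ have $j$ in position $t$ and zeros elsewhere. For all other integers $t$, let $\iota_t(j)=0$.

On functions $\psi:\Gamma\to\mathbb R^J$, with $\|\psi\|^2=\mathbb E_g|\psi(g)|^2$, define the orthogonal maps
$$(U_t\psi)_j(g)=(H\psi)_j(g+\iota_t(j)).$$
Let $q(g)=\sum_{t=1}^{T-1}g_t\cdot g_{t+1}$ be the Rudin–Shapiro form, and let $\beta=(-1)^qb$. Let $\psi_0$ have component $\beta$ at $j=0$ and zero components elsewhere. Define $\psi_t$ for all integers $t$ by $\psi_t=U_t\psi_{t-1}$. Then $\|\psi_t\|=1$. For $t\le0$, the function $\psi_t$ equals $\psi_0$ or $H\psi_0$ according as $t$ is even or odd. For $t>T$, it equals $\psi_T$ or $H\psi_T$ in the same way.

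For $1\le t\le T$, induction on $t$ gives
$$\psi_{t,j}(g)=m^{-t/2}\sum_h(-1)^{q(h)}\beta(g+h),$$
where $h\in\Gamma$ ranges over the elements with $h_t=j$ and $h_{t+1}=\dots=h_T=0$.

Put $(Bg)_t=g_{t-1}+g_{t+1}$, with $g_0=g_{T+1}=0$. Then $q(g+h)=q(g)+q(h)+h\cdot Bg$, so
$$\psi_{t,j}(g)=(-1)^{q(g)}m^{-t/2}\sum_h(-1)^{h\cdot Bg}\,b(g+h).\tag{8}$$
Apply $H$ to the case $t=T$, substitute $w=g+h$, and use $g\cdot Bg=0$. For odd $t>T$, this yields
$$\psi_{t,k}(g)=m^{-1/2}(-1)^{q(g)+k\cdot g_T}\;\hat b\big(Bg+\iota_T(k)\big).\tag{9}$$
The map $B$ is invertible because $T$ is even. Indeed, $Bg=0$ forces $g_0=g_2=\dots=g_T$ and $g_1=g_3=\dots=g_{T+1}$.

*Step 2: A firm with $2m$ divisions.* Index the divisions by $(\nu,j)\in\{0,1\}\times J$. Draw $(t,g)$ uniformly from $\{-2T+1,\dots,2T\}\times\Gamma$. Division $(\nu,j)$ observes
$$y^{\nu,j}=\begin{cases}(t-1,\,g)&\text{if }\nu\equiv t-1\pmod2,\\(t,\,g+\iota_t(j))&\text{if }\nu\equiv t\pmod2.\end{cases}$$
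Let $I_t=1$ for $t\le0$ and $I_t=0$ otherwise. Write $a=(a^0,a^1)\in\mathbb R^J\times\mathbb R^J$, and take
$$x=\mu I_t\,\big(\psi_0(g),H\psi_0(g)\big),\qquad u=\langle x,a\rangle-\tfrac12|a^1-Ha^0|^2-\tfrac\mu2|a|^2.$$
The eigenvalues of $C$ are $\mu$ and $2+\mu$, and $G^2=\mathbb E|x|^2=\mu^2$.

A strategy is a family of functions $a_t:\Gamma\to\mathbb R^J$, $-2T\le t\le2T$. Here $a_{t,j}(g)$ is the decision of division $(t\bmod2,j)$ when it observes $(t,g)$. Since $|a^1-Ha^0|=|a^0-Ha^1|$, we obtain
$$v=\text{const}-\frac1{8T}\sum_{t=-2T+1}^{2T}\Big(\|a_t-U_ta_{t-1}\|^2+\mu\|a_{t-1}-I_t\psi_{t-1}\|^2+\mu\|a_t-I_t\psi_t\|^2\Big).\tag{10}$$

*Step 3: The optimal strategy.* The maps $U_t$ are orthogonal. Hence the gradient of (10) vanishes at $a_t=c_t\psi_t$ if
$$(2+2\mu)c_t-c_{t-1}-c_{t+1}=\mu(I_t+I_{t+1})\qquad(|t|<2T),$$
$$(1+\mu)c_{2T}=c_{2T-1},\qquad(1+\mu)c_{-2T}-c_{-2T+1}=\mu.$$
Define $\alpha>0$ by $\cosh\alpha=1+\mu$, so that $\alpha\le\sqrt{2\mu}$. These equations are solved by
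$$c_t=\frac{\cosh\alpha(2T-t)}{2\cosh2\alpha T},\qquad c_{-t}=1-c_t\qquad(0\le t\le2T).$$
By strict concavity, this gives the optimal strategy. We have $\frac12e^{-2\alpha T}\le c_t\le1$. In particular, $\|s^\circ\|^2\le2$.

*Step 4: Recovering the transform.* Let $s$ have loss at most $\eta\mu$. There are $T/2$ odd indices $t$ between $T$ and $2T$, and each occurs in two terms of (10). By strong concavity,
$$\eta\mu\ge\frac\mu2\|s-s^\circ\|^2\ge\frac\mu{4T}\sum_{t\text{ odd},\ T<t<2T}\|a_t-c_t\psi_t\|^2.$$
So some such $t$ has $\|a_t-c_t\psi_t\|^2\le8\eta$. For this $t$, some $k\in J$ has
$$m\,\mathbb E_g\big(a_{t,k}(g)/c_t-\psi_{t,k}(g)\big)^2\le32\,\eta\,e^{4\alpha T}.$$
Define
$$\phi\big(Bg+\iota_T(k)\big)=\sqrt m\,c_t^{-1}(-1)^{q(g)+k\cdot g_T}\,a_{t,k}(g).$$
Then (9) gives (1). To evaluate the sign of $\phi$, one inverts $B$, computes $q$, and reads the sign of one decision. The computation is specified by $(t,k)$.

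*Step 5: Three divisions.* Let $r=1$. In addition to $(t,g)$, draw independent uniform $k\in\{0,1\}$ and $\sigma\in\{\pm1\}$. Set
$$y_1=(y^{0,0},\sigma),\qquad y_2=\big(y^{0,1},(-1)^k\sigma\big),\qquad y_3=(y^{1,k},k,\sigma),$$
$$x=\mu I_t\,\sigma\beta(g)\,(1,0,-1),\qquad u=\langle x,a\rangle-\tfrac12(a_1+a_2+a_3)^2-\tfrac\mu2|a|^2.$$
The eigenvalues of $C$ are $\mu$ and $3+\mu$, and again $G=\mu$.

Split a strategy into its odd and even parts with respect to the observed signs. Replacing $\sigma$ by $-\sigma$ preserves the law and reverses all observed signs and prices. Hence
$$v(s)=v(s^{\rm odd})-\tfrac12\,\mathbb E\,(s^{\rm even})^{\mathsf T}Cs^{\rm even}\le v(s^{\rm odd}).$$
The odd strategies correspond bijectively to the strategies of the four-division firm of Step 2, through
$$a_1=\sigma a^0_0,\qquad a_2=(-1)^k\sigma a^0_1,\qquad a_3=-\sqrt2\,\sigma a^1_k.$$
Then $a_1+a_2+a_3=\sqrt2\,\sigma(Ha^0-a^1)_k$. Average over $k$. The square of this sum becomes $|a^1-Ha^0|^2$, and $|a|^2$ becomes $|a^0|^2+|a^1|^2$. The revenue becomes $\mu I_t\beta(g)\big(a^0_0+(a^1_0+a^1_1)/\sqrt2\big)$, which is that of Step 2.

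So the correspondence preserves $v$ and the norm. Step 4 applies to $s^{\rm odd}$, and the sign of $a_{t,k}(g)$ is found by comparing two values of $s_3$.

*Step 6: Conclusion.* Use the firm of Step 5 if $r=1$ and that of Step 2 otherwise. Give each remaining division price $0$, cost $\mu a_i^2/2$, and knowledge of the whole draw. Such divisions optimally play $0$ and can only add to the loss.

In Step 2, the observation $(t,g)$ of division $(\nu,j)$ arises from the draws $(t+1,g)$ and $(t,g+\iota_t(j))$, when these are in range. In Step 5, divisions 1 and 2 are also uncertain about $k$. Thus two fair bits and one value of $b$ suffice for conditional sampling. The entries of $x/\mu$ are rational, since $m$ is a square when $r$ is even. Finally, the pooled observations reveal $t$ as the larger time index, and then the rest of the draw. ∎

The next lemma combines the Maiorana–McFarland construction [15] with the self-correction of linear functions [4]. A point is *isolated* for a map $F$ if no other point has the same image.

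**LEMMA 7.1.** *Let $F:\mathbb F_2^\ell\to\mathbb F_2^{\ell'}$, $\xi:\mathbb F_2^\ell\to\{\pm1\}$, and $b(p,p')=\xi(p)(-1)^{p'\cdot F(p)}$. Suppose that $\mathbb E(\phi-\hat b)^2\le\delta$. Then some circuit maps $F(p)$ to $p$ for all isolated $p$, with at most $8\delta2^\ell$ exceptions. It has $\ell^{O(1)}$ gates, makes at most $32\ell^2$ calls to $\operatorname{sign}\phi$, and is specified by $O(\ell^2)$ bits.*

*Proof.* Summing over $p'$ gives
$$\hat b(w,z)=2^{(\ell'-\ell)/2}\sum_{p:\,F(p)=z}\xi(p)(-1)^{w\cdot p}.$$
For isolated $p$, let $\eta_p$ be the fraction of the $w$ for which $\operatorname{sign}\phi(w,F(p))\ne\xi(p)(-1)^{w\cdot p}$. Each such point has squared error at least $2^{\ell'-\ell}$. Hence $\sum_p\eta_p\le\delta2^\ell$, and $\eta_p\le1/8$ with at most $8\delta2^\ell$ exceptions.

Let $\eta_p\le1/8$, let $e_i$ be the $i$th unit vector, and let $w$ be uniform. With probability at least $3/4$,
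$$\operatorname{sign}\phi(w,F(p))\cdot\operatorname{sign}\phi(w+e_i,F(p))=(-1)^{p_i}.$$
By Hoeffding's inequality, the majority over $16\ell$ independent vectors $w$ fails with probability at most $e^{-2\ell}$. Since $\ell2^\ell<e^{2\ell}$, one fixed list of vectors works for all these $p$ and all $i$. ∎

*Choice of the parameters.* The next two proofs use the following choice, for a given $\delta\in(0,1)$. Take $r=1$ if $n<8$. Otherwise, take the largest even $r$ with $2^{r+1}\le n$. Then $\frac13\log_2n\le r\le\log_2n$.

Under B2, take $\mu=3/(\lfloor\kappa\rfloor-1)$ and $L=3+\mu$. Then $L/\mu\le\kappa$, $V=\mu$, and $\sqrt{2\mu}\le5/\sqrt\kappa$. Let $T$ be the largest even integer not exceeding $\Lambda/40$. For loss $\varepsilon V$, the bound (1) is at most $32\sqrt\varepsilon$.

Under B3, note first that
$$\mu=T^{-2}\quad\Longrightarrow\quad32\,\eta\,e^{4T\sqrt{2\mu}}\le10^4\eta.\tag{11}$$
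Take $L=4$ and $R=2$, so that $V=16$. Let $T$ be the largest even integer with $16\varepsilon T^2\le10^{-4}\delta$, and let $\mu=T^{-2}$.

In both cases, for $\varepsilon\le\varepsilon_0(\delta)$, a loss of at most $\varepsilon V$ gives $\mathbb E(\phi-\hat b)^2\le\delta$. Moreover,
$$c(\delta)\,\Lambda\ln n\le D\le\Lambda\log_2n\tag{12}$$
for some $c(\delta)>0$. By decreasing $\varepsilon_0$, we can make $D$ as large as we wish.

**Proof of Theorem 4.2.** *Step 1: From a function to a firm.* We isolate preimages by hashing, as in [12]. Let $f:\{0,1\}^\ell\to\{0,1\}^\ell$, let $D\ge5\ell$, and let $1\le\lambda\le\ell$ be an integer. Partition the domain into the classes
$$K_h=\big\{p:\ 2^{(h-1)\lambda}\le|f^{-1}(f(p))|<2^{h\lambda}\big\},\qquad1\le h\le\ell/\lambda+1.$$
Some class $K_h$ has density at least $\lambda/(2\ell)$. Put $j=h\lambda+1\le3\ell$.

For a uniform matrix $M\in\mathbb F_2^{j\times\ell}$, define $F(p)=(f(p),Mp,0)\in\mathbb F_2^{D-\ell}$. Each $p\in K_h$ is isolated with probability at least $1/2$. Fix $M$ so that at least half of $K_h$ is isolated. Let $b$ be as in Lemma 7.1, with $\xi=1$, and form the firm of Lemma 4.1.

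Suppose that a strategy of size $N$ yields $\phi$ with
$$\mathbb E(\phi-\hat b)^2\le\delta\le\lambda/(64\ell).$$
By Lemma 7.1, a circuit of size $(DN)^{O(1)}$ recovers $p$ from $F(p)$ on a set $K\subseteq K_h$ of isolated points, of density at least $\lambda/(8\ell)$.

To invert $f$ at $f(p)$, guess $\zeta\in\mathbb F_2^j$ uniformly and run this circuit on $(f(p),\zeta,0)$. For $\bar p\in K$, consider the event $\{f(p)=f(\bar p),\ \zeta=M\bar p\}$. These events are disjoint, and each has probability at least $2^{-\ell-\lambda-1}$. So, for some fixed $\zeta$, the circuit inverts $f$ with probability at least
$$\lambda\,2^{-\lambda}/(16\ell).\tag{13}$$

*Step 2: Part* (i). Let $f_\ell$ be exponentially one-way with constant $\gamma\le1$. Choose the parameters for $\delta=\gamma/128$. Put $\ell=\lfloor D/5\rfloor$ and $\lambda=\lceil\gamma\ell/2\rceil$.

The function $b$ has a circuit of size $\ell^{O(1)}$. By Lemma 4.1(ii) and (12), the rational description size is $(n\Lambda)^{O(1)}$. For large $\ell$, the probability (13) exceeds $2^{-\gamma\ell}$. Hence $(DN)^{O(1)}>2^{\gamma\ell}$, and (12) gives $N\ge n^{c_4\Lambda}$.

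*Step 3: Part* (ii). Let $f_\ell$ be one-way. Take
$$r=\lambda=1,\qquad T=D=6\ell,\qquad\mu=T^{-2},\qquad\eta=10^{-4}/(64\ell).$$
The loss $\eta\mu$ corresponds to $\kappa=3T^2+1$ and $\varepsilon=\eta$ under B2. It corresponds to $\varepsilon=\eta\mu/16$ under B3. Thus $S$, $\kappa$, and $1/\varepsilon$ are polynomial in $\ell$. By (11) and (13), strategies of polynomial size would give circuits of polynomial size that invert $f_\ell$ with probability at least $1/(32\ell)$. This is a contradiction. ∎

**Proof of Theorem 4.3.** Choose the parameters for $\delta=1/32$, and put $\ell=D/2$ and $N=2^\ell$. For each permutation $F$ of $\mathbb F_2^\ell$, form the firm with $b(p,p')=(-1)^{p'\cdot F(p)}$. All these firms have the same sets and the same utility. Each oracle call can be simulated with at most one evaluation of $F$.

By Markov's inequality and averaging, we can fix all the randomness, including the seeds of the samplers, so that the loss is at most $2\varepsilon V$ for at least half of the permutations. For these, (1) is at most $1/16$. Lemma 7.1 then gives a single deterministic algorithm that inverts each of them on at least $N/2$ points. It uses $P'=P+O(\ell^2)$ bits of advice and at most $Q'=64\ell^2Q$ evaluations of $F$.

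We conclude by the compression argument of [7, 23]. Put $k=\lceil N/(2Q'+2)\rceil$. Among the correctly inverted values, choose $z_1<\dots<z_k$ greedily so that no evaluation made on input $z_i$ returns a later $z_j$. This is possible because each choice discards at most $Q'+1$ candidates. Let $Z=\{z_1,\dots,z_k\}$.

The permutation $F$ is determined by the advice, the sets $Z$ and $F^{-1}(Z)$, and the restriction of $F$ to the complement of $F^{-1}(Z)$. To see this, run the algorithm on $z_1,z_2,\dots$ in turn. On input $z_i$, a queried point of $F^{-1}(Z)$ whose image is still unknown must have image $z_i$. So the run can be completed, and it reveals $F^{-1}(z_i)$. Therefore
$$N!/2\le2^{P'}\binom Nk^2(N-k)!.$$
Using $k!\ge(k/e)^k$ and $\binom Nk\le(eN/k)^k$, we get
$$\big(k^2/(e^2N)\big)^k\le2^{P'+1}.$$
If $k\ge4\sqrt N$, then $P'+1\ge k\ge4\sqrt N$. Otherwise, $Q'+1>\sqrt N/8$. In both cases $P+Q\ge2^{\ell/3}$ for large $\ell$, and (12) completes the proof. ∎

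**Proof of Theorem 5.1.** Take $r=1$, $T=D=2\ell$, $\mu=T^{-2}$, and $b(p,p')=\xi(p)(-1)^{p'\cdot F(p)}$. We start from the three-division firm of Lemma 4.1.

*Step 1: Bounded optimal decisions.* For $0\le j\le D$, let $W_jb$ be the normalized Walsh–Hadamard transform of $b$ in its first $j$ coordinates. Each value of $W_jb$ has the form $k^{-1/2}\sum\pm\xi(p)$, with a sum over $k$ distinct points. For $j\le\ell$, this is clear, with $k=2^j$. For $j=\ell+j'$, summing over the first $j'$ coordinates of $p'$ prescribes $j'$ coordinates of $F(p)$. Since $F$ is a permutation, $k=2^{\ell-j'}$ points remain.

Let $\xi(p)$ be the sign given by the first bit of a random polynomial of degree less than $2D$ over the field with $2^\ell$ elements. These signs are uniform and $2D$-wise independent. So each value of $W_jb$ has $2D$th moment at most $(2D)^D$. Its modulus exceeds $3\sqrt D$ with probability at most $(2/9)^D$. There are at most $(D+1)2^D\le4^D$ values. Hence we can fix a polynomial for which $|W_jb|\le3\sqrt D$ for all $j$.

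By (8) and (9), every entry of $\psi_t$ with $t\ge1$ is $\pm2^{-1/2}$ times a value of some $W_jb$. The entries with $t\le0$ have modulus at most $1$. So the optimal decisions of the three divisions have modulus at most $3\sqrt D$.

Divide the prices by $\varrho=\lceil3\sqrt D\rceil$. This divides the optimal decisions by $\varrho$ and the optimal value by $\varrho^2$. Call the result the *finite firm*. Denote its prices, observations, and objective by $\bar x$, $\bar y_i$, and $\bar v$. Its optimal decisions lie in $[-1,1]$, where $\chi$ vanishes.

*Step 2: A smooth density.* Code each $\bar y_i$ as a vertex of $[0,1]^d$, with $d=D+O(\log D)$. Given the draw of the finite firm, generate the following variables independently.

The price $x_i$ has density $(1+3\bar x_ix_i)/2$ on $[-1,1]$. This density is positive, since $|\bar x_i|<1/3$, and its mean is $\bar x_i$.

The observation is $y_i=\bar y_i+(1-2\bar y_i)e_i$, coordinatewise. The coordinates of $e_i$ are independent, with density proportional to $\exp(-20e^2\ln d)$ on $[0,1]$. Thus $y_i$ is a truncated Gaussian centered at $\bar y_i$.

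The joint density is a finite sum of entire functions that are positive on the domain. This gives A1, and A4 is immediate. Joint strong concavity, and with it A2, follows from (2). At $a_i=2$ we have $\partial u/\partial a_i\le1+2-4<0$ for all admissible prices and other decisions. The symmetric inequality holds at $a_i=-2$. This gives A3 and proves (i).

Each noise coordinate is at least $1/2$ with probability at most $2d^{-5}$. So rounding recovers all the $\bar y_i$, except with probability at most $6d^{-4}$. The utility is affine in $x$ and bounded by an absolute constant. Rounding and then playing the optimal strategy of the finite firm therefore shows that
$$v^\circ\ge\bar v^\circ-O(d^{-4}).\tag{14}$$

*Step 3: Proof of* (ii). The firm is specified by the circuit for $F$ and the polynomial that defines $\xi$.

The string $\bar y_i$ consists of a time index with $O(D)$ possible values, independent uniform bits, and constant padding. Its law given $y_i$ is therefore an explicit product. One samples $\bar y_i$ from it, then the draw by Lemma 4.1(ii), and then the prices and the other observations.

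A planner who knew the draw would play $\bar x/\mu$. Indeed, the entries of $\bar x$ sum to zero, and those of $\bar x/\mu$ lie in $[-1,1]$. Rounding the pooled observations reproduces this decision except with probability $O(d^{-4})$.

*Step 4: Proof of* (iii). Let $s$ be a digital strategy of size $N$ and loss at most $c_0d^{-3}$. For fixed noise $e$, put
$$s_i^e(\bar y_i)=s_i\big(\bar y_i+(1-2\bar y_i)e_i\big).$$
Since $\chi\ge0$ and $u$ is affine in $x$, we have $v(s)\le\mathbb E_e\,\bar v(s^e)$. By (14), for some $e$ the strategy $s^e$ has loss at most $2c_0d^{-3}$ in the finite firm, provided that $\ell$ is large. It has a circuit of size $(\ell N)^{O(1)}$. Indeed, each digit read by $s_i$ is one of two fixed digits, selected by a bit of $\bar y_i$.

In the unscaled firm, the strategy $\varrho s^e$ has loss at most $2c_0\varrho^2d^{-3}\le32c_0\mu$. Take $c_0=10^{-4}/512$. By (1) and (11), we obtain $\phi$ with $\mathbb E(\phi-\hat b)^2\le1/16$. Every point is isolated for $F$, so Lemma 7.1 inverts $F$ on at least half of the points. The last assertion follows from the definitions of one-wayness. ∎

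**Proof of Proposition 5.2.** Rescale the decisions so that $C$ has unit diagonal. Since $\mu I\preceq C\preceq LI$ before rescaling, the new off-diagonal entry $c$ satisfies $|c|\le1-1/\kappa$. The new prices satisfy $\mathbb E|x|^2\le V$, and the loss of $s$ is at most $\|s-s^\circ\|^2$.

Write $E_i$ for the conditional expectation given $y_i$. The optimality equations give
$$s_1^\circ=E_1x_1-c\,E_1E_2x_2+c^2E_1E_2E_1x_1-\cdots,$$
and symmetrically for $s_2^\circ$. One chain of $K$ alternating conditional samples estimates the sum of the first $K$ terms without bias. Every sample has the law of $\omega$, so the estimate has norm at most $\kappa\sqrt V$. The remaining terms have norm at most $\kappa e^{-K/\kappa}\sqrt V$. It suffices to average $O(\kappa^2/\varepsilon)$ independent chains of length $K=O(\kappa\ln(\kappa/\varepsilon))$. ∎
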